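# Beyond Recalibration: Atypicality Attains the Optimal Rate and Confidence Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are observed to be overconfident on atypical examples, and recalibration improves when it takes atypicality into account. We prove distribution-free forms of both observations for log-linear models with bounded logits, which include softmax heads on fixed embeddings. With $d$ parameters and $n$ samples, any excess log loss of the fitted model beyond $\tilde O(d/n)$ must appear as overconfidence on atypical examples. A closed-form correction then attains the optimal excess risk $\tilde O(d/n)$ with high probability, however misspecified the model is. Confidence alone cannot match this. With $K$ labels, the minimax rate for recalibrating the predicted probabilities is $\min\{K^{1/3}(d/n)^{2/3},(d/n)^{1/2}\}$. If training and recalibration are designed together, it is $\min\{K^{1/4}(d/n)^{3/4},(d/n)^{2/3}\}$. These rates are tight up to logarithmic factors when the logit bound is a large enough multiple of $\log n$.

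## 1 Introduction

Two predictions can both be made with 99.9% confidence, one resting on thousands of informative training examples and the other on a handful. Recalibration based on confidence must treat them alike. Yuksekgonul, Zhang, Zou and Guestrin [1] proposed that models should also report how *atypical* an example is. Their experiments show that atypical examples receive more overconfident predictions, and that a temperature depending on atypicality improves recalibration. Their theory concerns well-specified logistic regression with Gaussian inputs, and they ask for an analysis in more general settings.

Their proposal raises two questions. Is there a notion of atypicality that works for every distribution? And does it achieve something that no better use of confidence could?

**Contributions:** We answer both questions affirmatively for log-linear models with bounded logits.

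**1. Explain Overconfidence:** We measure atypicality by a Mahalanobis distance in the model's Fisher geometry. Under every distribution, the fitted model's excess risk is at most its overconfidence on atypical examples plus $\tilde O(d/n)$ (§3).

**2. Attain the Optimal Rate:** Reweighting the predictions by atypicality gives excess risk $\tilde O(d/n)$ with high probability (§4). This takes one matrix inverse, with no calibration set, refitting or sampling. The guarantee also covers continuous and structured labels.

**3. Determine the Limits of Confidence:** We find the minimax rates of methods that see only the predicted probabilities (§5). With $\rho=d/n$, they are as follows.

| Predictor | Two labels | $K$ labels |
|---|---|---|
| Any training, then temperature scaling | $\rho^{1/2}$ | $\rho^{1/2}$ |
| Maximum likelihood, then any recalibration map | $\rho^{2/3}$ | $\min\{K^{1/3}\rho^{2/3},\rho^{1/2}\}$ |
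| Any training, then any recalibration map | $\rho^{3/4}$ | $\min\{K^{1/4}\rho^{3/4},\rho^{2/3}\}$ |
| **Maximum likelihood, then atypicality** | $\rho$ | $\rho$ |

The first row is essentially due to Hazan, Koren and Levy [2]. The rate $\rho$ was known to be attainable by aggregating or refitting models (§6). Our results show that atypicality supplies what a single fitted model lacks, and they measure how much of that gap recalibration can close.

## 2 Measuring Atypicality through the Model

**Setup:** A *task* consists of a feature map $\phi(x,y)\in\mathbb R^d$ and a compact convex set $\Theta\subset\mathbb R^d$. The model is
$$p_\theta(y|x)\propto\exp(\theta^\top\phi(x,y)).$$
For classification, this is a probability vector over finitely many labels. In §3 and §4 it may also be a density with respect to any fixed conditional probability distribution, such as a frozen language model. For some $B\ge1$ we assume
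$$|\theta^\top\phi(x,y)|\le B,\qquad \|\phi(x,y)\|_2\le1,\qquad\|\theta\|_2\le B\sqrt d\qquad(\theta\in\Theta).$$
Only the first condition is substantive. The other two can be arranged by a linear change of coordinates, using John's theorem.

The learner knows the task and receives $n\ge\max\{d,2\}$ independent examples $(x_i,y_i)$ from an **arbitrary** distribution $P$. Let $\hat\theta$ minimize the empirical log loss over $\Theta$, and let $\theta^*$ minimize the population log loss. Write $\hat p=p_{\hat\theta}$. The excess risk of a predictor $p$ is
$$\mathcal E(p)=\mathbb E\log\frac{p_{\theta^*}(Y|X)}{p(Y|X)},$$
where the expectation is over a fresh example.

For a failure probability $\eta\in(0,1/2]$, put
$$\Lambda=\log(nB/\eta),\qquad r=d\Lambda/n.$$
The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polynomial in $B$ and $\Lambda$.

**Defining the Score:** Let $\mu_\theta(x)$ and $F_\theta(x)$ be the mean and covariance of $\phi(x,y)$ under $y\sim p_\theta(\cdot|x)$. Set
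$$g_\theta(x,y)=\phi(x,y)-\mu_\theta(x),\qquad H_\theta=\frac{I}{B^2d}+\sum_{i=1}^nF_\theta(x_i).$$

**Definition 2.1 (Fisher Atypicality).** The atypicality of $(x,y)$, and its weight at scale $\lambda$, are
$$a(x,y)=g_{\hat\theta}(x,y)^\top H_{\hat\theta}^{-1}g_{\hat\theta}(x,y),\qquad w(x,y)=\min\{1,\lambda a(x,y)\}.$$

This is a regularized form of Rao's score statistic. It uses only the fitted model and the unlabeled training inputs. In a lookup-table model without the ridge term, it equals $(1-\hat p(y|x))/(n_x\hat p(y|x))$, where $n_x$ counts occurrences of $x$. It thus reflects both kinds of rarity considered in [1], that of the input and that of the class.

**Logistic Regression:** Here $y=\pm1$ and $\phi(x,y)=yx/2$, so $p_\theta(y|x)=\sigma(y\theta^\top x)$ with $\sigma$ the sigmoid. We have $a(x,y)=\sigma(-y\hat\theta^\top x)^2a(x)$, where
$$a(x)=x^\top\Big(\frac I{B^2d}+\sum_i\sigma'(\hat\theta^\top x_i)x_ix_i^\top\Big)^{-1}x.$$
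So a single number accompanies the logit. It is a Mahalanobis distance in which training points with saturated predictions count for little. We write $w(x)=\min\{1,\lambda a(x)\}$.

## 3 Explaining Excess Risk with Atypicality

We compare how often atypical examples occur with how often the model expects them:
$$Q_{\rm obs}=\mathbb E\,w(X,Y),\qquad Q_{\rm pred}=\mathbb E_X\,\mathbb E_{y\sim\hat p(\cdot|X)}\,w(X,y).$$

**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ such that, for every task, every $P$ and every $\lambda\ge B^2\Lambda$, with probability at least $1-\eta$,*
$$\mathcal E(\hat p)\le C_1\Big(\frac{B^2\Lambda}{\lambda}Q_{\rm obs}+\lambda r\Big)\qquad\text{and}\qquad Q_{\rm pred}\le C_1\lambda r.$$

For $\lambda$ of order $B^2\Lambda$, the model expects atypical examples to have total weight $\tilde O(d/n)$. It can be far from optimal only if that expectation is wrong. In logistic regression, this gives a bound on the signed calibration error studied in [1].

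**Corollary 3.2.** *In logistic regression, let $\hat Y$ be the predicted label and $\mathrm{conf}(X)$ its predicted probability. If $\lambda\ge4C_1B^2\Lambda$, then with probability at least $1-\eta$,*
$$\mathbb E\big[w(X)\big(\mathrm{conf}(X)-\mathbf 1\{\hat Y=Y\}\big)\big]\ge4\,\mathcal E(\hat p)-C\lambda r.$$

Since $w$ is an average of threshold indicators, the same bound holds with $w(X)$ replaced by $\mathbf 1\{a(X)>a_0\}$ for some $a_0$.

**Proof Idea:** For a fixed regular $P$ and $n\to\infty$, the classical sandwich formula [3] relates excess risk to $\mathbb E\,a(X,Y)$. That approximation is not uniform in $P$. The matrices $H_\theta$ can differ by factors exponential in $B$ among nearly optimal $\theta$, and a direct union bound over them loses a factor of $d$.

We show instead that the Fisher ellipsoid at *any* nearly optimal point, mildly enlarged, contains the *whole* nearly optimal set. Each such ellipsoid therefore bounds the sampling noise over that set. We apply concentration only to the best ellipsoid, which is deterministic. The bound given by the fitted ellipsoid is at least as large, so it is valid too.

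## 4 Recalibrating with Atypicality

Define
$$p_{\rm A}(y|x)\propto\hat p(y|x)\,\big(1+w(x,y)\big).$$
This changes no probability by more than a factor of two.

**Theorem 4.1.** *For every task, every $P$ and every $\lambda\ge4C_1B^2\Lambda$, with probability at least $1-\eta$,*
$$\mathcal E(p_{\rm A})\le3C_1\lambda r-\mathcal E(\hat p).$$
*In particular, the smallest such $\lambda$ gives*
$$\mathcal E(p_{\rm A})\le \frac{CB^2d\log^2(nB/\eta)}{n}.$$

Note the negative term. When the fitted model is much worse than the best model in the class, the corrected model is *better* than that best model by nearly the same margin.

In logistic regression, the correction can instead be an atypicality-dependent temperature, the form proposed in [1]:
$$p_{\rm T}(y|x)=\sigma\Big(\Big(1-\frac{w(x)}{2B}\Big)\,y\,\hat\theta^\top x\Big).$$

**Theorem 4.2.** *In logistic regression, for every $P$ and every $\lambda\ge8C_1B^3\Lambda$, with probability at least $1-\eta$ we have $\mathcal E(p_{\rm T})\le C\lambda r-\mathcal E(\hat p)$.*

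## 5 Quantifying the Limits of Confidence

A *recalibration map* is any measurable function $G$ from probability vectors to probability vectors. Examples include temperature, Platt and matrix scaling, isotonic regression, and histogram binning. We consider four classes of possibly randomized learners.

- **Temp** outputs $p_\theta$ for any data-dependent $\theta\in\mathbb R^d$.
- **Post** outputs $G(\hat p(\cdot|x))$ for any data-dependent $G$.
- **Joint** outputs $G(p_\theta(\cdot|x))$ for any data-dependent $G$ and $\theta\in\mathbb R^d$.
- **All** outputs any predictor.

For each class, let $R$ be the infimum of the $\varepsilon$ with the following property. Every task with dimension $d$, logit bound $B$ and at most $K$ labels admits a learner in the class that, under every $P$, has excess risk at most $\varepsilon$ with probability at least $0.99$.

**Theorem 5.1.** *Let $n\ge d\ge2$, $K\ge2$, $\rho=d/n$ and $B\ge C\log n$. Up to factors polynomial in $B$ and $\log K$,*
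$$R_{\rm Temp}\asymp\rho^{1/2},\qquad R_{\rm Post}\asymp\min\{K^{1/3}\rho^{2/3},\rho^{1/2}\},$$
$$R_{\rm Joint}\asymp\min\{K^{1/4}\rho^{3/4},\rho^{2/3}\},\qquad R_{\rm All}\asymp\rho.$$
*The last rate is attained by $p_{\rm A}$.*

Once $K\ge\sqrt{n/d}$, post-hoc recalibration does not improve the worst-case rate at all. It needs about $d/\varepsilon^2$ samples to reach excess risk $\varepsilon$, whereas about $d/\varepsilon$ suffice with atypicality.

The two middle lower bounds hold in stronger forms.

**Theorem 5.2.** *For all $n\ge d\ge2$, $K\ge2$ and $B\ge1$,*
$$R_{\rm Joint}\ge c\min\{K^{1/4}\rho^{3/4},\ \rho^{2/3},\ e^{B/6}\rho\}.$$
*When $n/d$ and $B$ exceed an absolute constant, this holds even if $G$ is chosen by an oracle that knows $P$.*

**Theorem 5.3.** *Let $d,K\ge2$, $n\ge Cd\log^2d$ and $B\ge C\log n$. There are a task with at most $K$ labels and a distribution for which the following holds with probability at least $1/20$. The fitted model is perfectly calibrated, meaning that $\mathbb P(Y=y\mid\hat p(\cdot|X))=\hat p(y|X)$ for all $y$, and yet*
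$$\mathcal E(\hat p)\ge\frac{c}{\log^2d}\min\{K^{1/3}\rho^{2/3},\rho^{1/2}\}.$$

Both constructions use a rare group of confidently misclassified examples, which lies in the "extrapolation quadrant" of [1]. Typical examples receive the same predicted probabilities and so hide the group from every recalibration map. Fisher atypicality exposes it, because its features lie in directions where the loss has little curvature.

## 6 Additional Related Work

**Calibration and Atypicality:** Exact analyses of overconfidence and recalibration assume Gaussian inputs and a single-index label model [4, 5, 6]. The grouping loss [7] measures what a given score fails to capture. We ask how much excess risk remains when both the score and its recalibration are learned as well as possible.

**Improper Learning:** Predictors inside the logistic model have slow rates under misspecification [2, 8]. Our use of misclassified points with nearly linear loss comes from [2]. The new difficulty is to hide those points from every recalibration map.

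Fast rates are known for exponential weights [9, 10]. They also hold with high probability, through modified exponential weights [11] or star aggregation [12]. These methods combine several models, and the bounds in [9, 10, 11] depend on $B$ more mildly than ours. The estimators of [13, 14] solve an optimization problem for each test input, and their guarantees are in expectation or in regret. For improper learners, such guarantees need not carry over to high probability [11, 15].

**Corrections to Maximum Likelihood:** The closest precursor of $p_{\rm A}$ is the flattened maximum likelihood predictor of Grünwald, Kotłowski and de Rooij [16, 17]. It multiplies the fitted density by one plus a quadratic in the score, and has asymptotically optimal regret for a fixed exponential family. Our rule is a conditional version with an enlarged and capped correction. The rule $p_{\rm T}$ resembles MacKay's moderated outputs [18]. To our knowledge, Theorem 4.1 is the first high-probability $\tilde O(d/n)$ bound for such a correction that is uniform over distributions and polynomial in $B$.

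## 7 Conclusion

For log-linear models with bounded logits, the benefit of atypicality is a difference in minimax rates. Excess risk beyond $\tilde O(d/n)$ always appears as overconfidence on atypical examples, and a closed-form correction removes it. No way of training a single model and recalibrating its probabilities has the same guarantee.

## A Proofs

Write $Pf$ and $P_nf$ for population and sample means. Put
$$\ell_\theta=-\log p_\theta,\qquad \delta_\theta=\theta-\theta^*,\qquad k_\theta(x)=\mathrm{KL}\big(p_{\theta^*}(\cdot|x)\,\|\,p_\theta(\cdot|x)\big).$$
A subscript $*$ refers to $\theta^*$, and $\hat{\mathcal E}=\mathcal E(\hat p)$. We have
$$\ell_\theta-\ell_*=k_\theta-g_*^\top\delta_\theta.\tag{1}$$
For $\theta,\theta'\in\Theta$, each of $|\ell_\theta-\ell_{\theta'}|$, $k_\theta$ and $|g_\theta^\top\delta_{\theta'}|$ is at most $4B$.

Call an event *likely* if it fails with probability at most $e^{-10\Lambda}$. Each upper bound uses at most $20n$ likely events, so together they hold with probability at least $1-\eta$.

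We use Bernstein's inequality in Hilbert space [19] in the following form. For a fixed vector-valued function $W$ with $\|W\|\le b$, it is likely that
$$\|(P_n-P)W\|\le C\sqrt{P\|W\|^2\,\Lambda/n}+Cb\Lambda/n.\tag{2}$$

### A.1 Four Lemmas

**Lemma A.1.** *Suppose that $|f_\theta|\le b$ and that $f_\theta$ is $b$-Lipschitz in $\theta$. It is likely that, for all $\theta\in\Theta$,*
$$|(P_n-P)f_\theta|\le C\sqrt{r\min\{Pf_\theta^2,P_nf_\theta^2\}}+Cbr.$$

*Proof.* The set $\Theta$ has a $(1/n)$-net of size at most $(1+2nB\sqrt d)^d\le e^{Cd\Lambda}$. On the net, apply the scalar Bernstein inequality to $f_\theta$ and to $f_\theta^2$. The first application gives the bound with $Pf_\theta^2$. The second gives $Pf_\theta^2\le2P_nf_\theta^2+Cb^2r$. Moving off the net changes all means and $L^2$ norms by at most $b/n$. ∎

**Lemma A.2.** *It is likely that $P_nk_\theta\le2Pk_\theta+CBr$ for all $\theta\in\Theta$, and that*
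$$Pk_{\hat\theta}\le\hat{\mathcal E}\le2(P_n-P)g_*^\top\delta_{\hat\theta}+CBr.$$

*Proof.* Since $Pk_\theta^2\le4B\,Pk_\theta$, Lemma A.1 gives $|(P_n-P)k_\theta|\le Pk_\theta/2+CBr$. First-order optimality of $\theta^*$ gives $Pg_*^\top\delta_\theta\le0$, so $Pk_{\hat\theta}\le\hat{\mathcal E}$ by (1). Finally, $P_n(\ell_{\hat\theta}-\ell_*)\le0$, and hence
$$\hat{\mathcal E}\le(P-P_n)(\ell_{\hat\theta}-\ell_*)\le\hat{\mathcal E}/2+CBr+(P_n-P)g_*^\top\delta_{\hat\theta}.\qquad∎$$

**Lemma A.3.** *For all $\theta,\theta'\in\Theta$, pointwise in $x$,*
$$\delta_{\theta'}^\top F_\theta\delta_{\theta'}\le CB^2(k_\theta+k_{\theta'}),\qquad\big((\mu_\theta-\mu_*)^\top\delta_{\theta'}\big)^2\le8B^2k_\theta.$$

*Proof.* Let $v=\log(p_{\theta'}/p_\theta)$. It differs from $(\theta'-\theta)^\top\phi$ by a function of $x$ alone. Also,
$$|v|\le(2+|v|)\,|e^{v/2}-1|\le6B\,|e^{v/2}-1|.$$
Therefore
$$(\theta'-\theta)^\top F_\theta(\theta'-\theta)\le\mathbb E_{p_\theta}v^2\le36B^2\int(\sqrt{p_{\theta'}}-\sqrt{p_\theta})^2\le72B^2(k_\theta+k_{\theta'}).$$
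The last step uses the triangle inequality through $p_*$ and the bound $\int(\sqrt{p_\theta}-\sqrt{p_*})^2\le k_\theta$. Apply the display also with $\theta^*$ in place of $\theta'$, and write $\delta_{\theta'}=(\theta'-\theta)-(\theta^*-\theta)$. This proves the first claim.

The second claim follows from $|\phi^\top\delta_{\theta'}|\le2B$ and Pinsker's inequality. ∎

**Lemma A.4.** *It is likely that $P\min\{1,\operatorname{tr}(H_\theta^{-1}F_\theta)\}\le Cr$ for all $\theta\in\Theta$.*

*Proof.* We use the standard elliptical potential argument (see [20]). Fix $\theta$, and put
$$M_i=\frac I{B^2d}+\sum_{j\le i}F_\theta(x_j),\qquad Z_i=\min\{1,\operatorname{tr}(M_{i-1}^{-1}F_\theta(x_i))\}.$$
We have $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, and $1+\operatorname{tr}N\le\det(I+N)$ for $N\succeq0$. Since $\operatorname{tr}F_\theta\le1$,
$$\sum_iZ_i\le2\log\frac{\det M_n}{\det M_0}\le2d\log(1+nB^2).$$

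Let $\bar Z_i$ be the mean of $Z_i$ given the earlier inputs. Since $Z_i\in[0,1]$, the process $\exp\sum_{j\le i}(\bar Z_j/2-Z_j)$ is a supermartingale. Thus $\sum_i\bar Z_i\le2\sum_iZ_i+2s$ with probability at least $1-e^{-s}$. Because $M_{i-1}\preceq H_\theta$, every $\bar Z_i$ is at least the quantity in the lemma.

Take $s=Cd\Lambda$ and a union bound over a $1$-net of $\Theta$. If $\|\theta-\theta'\|\le1$, then $p_\theta/p_{\theta'}\in[e^{-2},e^2]$. A variance is a minimum of mean squared deviations, so $e^{-2}F_{\theta'}\preceq F_\theta\preceq e^2F_{\theta'}$. The bound therefore extends to all of $\Theta$ at the cost of a factor $e^4$. ∎

### A.2 Proof of Theorem 3.1

We have $\mathbb E_{y\sim\hat p}\,a(x,y)=\operatorname{tr}(H_{\hat\theta}^{-1}F_{\hat\theta}(x))$ and $\lambda\ge1$. Jensen's inequality and Lemma A.4 give $Q_{\rm pred}\le C\lambda r$.

For the other bound, put $\alpha=B^2\Lambda/\lambda\le1$. Consider the scales $t=2^jBr$ for $0\le j\le\lceil\log_2(4n)\rceil$. The largest is at least $4B$. Let
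$$S_t=\{\theta\in\Theta:Pk_\theta\le t\}.$$
A *witness at scale $t$* is a pair $(\theta,M)$ with $\theta\in S_t$ and $M\succ0$ such that
$$\delta_{\theta'}^\top M\delta_{\theta'}\le C_2nB^2t\qquad\text{for all }\theta'\in S_t.$$
Here $C_2\ge4$ is an absolute constant fixed in Step 1. The pair $(\theta^*,I/(B^2d))$ is always a witness. Define the deterministic number
$$Q_t=\inf_{\text{witnesses }(\theta,M)}P\min\{1,\lambda g_\theta^\top M^{-1}g_\theta\}.$$

**Step 1: The fitted model supplies a witness.** On the event of Lemma A.2, Lemma A.3 gives, for all $\theta,\theta'\in S_t$,
$$\delta_{\theta'}^\top H_\theta\delta_{\theta'}\le4+CnB^2(P_nk_\theta+P_nk_{\theta'})\le C_2nB^2t.$$
Hence $\hat\theta\in S_t$ implies $Q_t\le Q_{\rm obs}$.

**Step 2: A nearly best witness controls the noise.** For each $t$, fix a deterministic witness $(\theta^\circ,M)$ whose value is at most $Q_t+r$. Write $g=g_{\theta^\circ}$ and $A=\{\lambda g^\top M^{-1}g\le1\}$. Decompose
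$$g_*=g\mathbf 1_A+h,\qquad h=g\mathbf 1_{A^c}+\mu_{\theta^\circ}-\mu_*.$$

The function $W=M^{-1/2}g\mathbf 1_A$ satisfies $\|W\|^2\le1/\lambda$ and $P\|W\|^2\le(Q_t+r)/\lambda$. By (2) and Cauchy–Schwarz, it is likely that for all $\theta\in S_t$,
$$(P_n-P)(g\mathbf 1_A)^\top\delta_\theta\le C\sqrt{nB^2t}\,\sqrt{\frac{\Lambda(Q_t+r)}{\lambda n}}=C\sqrt{\alpha t(Q_t+r)}.$$

Next, $P(A^c)\le Q_t+r$ and $r\le t$. Lemma A.3 then gives $P(h^\top\delta_\theta)^2\le CB^2(Q_t+t)$ for all $\theta\in\Theta$. Apply Lemma A.1 to $h^\top\delta_\theta$ with $b=8B$. Adding the two parts yields
$$\sup_{\theta\in S_t}(P_n-P)g_*^\top\delta_\theta\le C\Big(\sqrt{\alpha t(Q_t+r)}+B\sqrt{r(Q_t+t)}+Br\Big).\tag{3}$$

**Step 3: Choose the scale.** If $\hat{\mathcal E}\le Br$, we are done. Otherwise, take a scale with $\hat{\mathcal E}\le t\le2\hat{\mathcal E}$. By Lemma A.2, $\hat\theta\in S_t$. That lemma, Step 1 and (3) give
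$$\hat{\mathcal E}\le C\Big(\sqrt{\alpha\hat{\mathcal E}(Q_{\rm obs}+r)}+B\sqrt{r(Q_{\rm obs}+\hat{\mathcal E})}+Br\Big).$$
By the arithmetic–geometric mean inequality,
$$\hat{\mathcal E}\le C\big(\alpha Q_{\rm obs}+B\sqrt{rQ_{\rm obs}}+B^2r\big)\le C\big(\alpha Q_{\rm obs}+B^2r/\alpha\big).$$
Finally, $B^2r/\alpha=\lambda r/\Lambda\le\lambda r$. ∎

### A.3 Proofs of Theorem 4.1, Corollary 3.2 and Theorem 4.2

We work on the events used in §A.2. If $\lambda\ge4C_1B^2\Lambda$, Theorem 3.1 gives
$$Q_{\rm obs}\ge4(\hat{\mathcal E}-C_1\lambda r).\tag{4}$$

**Theorem 4.1.** Since $u/2\le\log(1+u)\le u$ on $[0,1]$,
$$\mathcal E(p_{\rm A})=\hat{\mathcal E}-P\log(1+w)+P\log(1+\mathbb E_{\hat p}w)\le\hat{\mathcal E}-\tfrac12Q_{\rm obs}+Q_{\rm pred}.$$
Now apply (4) and the bound on $Q_{\rm pred}$. ∎

**Corollary 3.2.** Let $v=Y\hat\theta^\top X$. Here $\operatorname{tr}(H_{\hat\theta}^{-1}F_{\hat\theta})=\sigma'(v)a(X)$, so Lemma A.4 gives
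$$\mathbb E[w(X)\sigma'(v)]\le C\lambda r.\tag{5}$$
For $v>-1$ we have $\sigma(-v)^2=e^{-v}\sigma'(v)\le e\sigma'(v)$. The same lemma therefore gives
$$Q_{\rm obs}\le\mathbb E[w(X)\mathbf 1\{v\le-1\}]+C\lambda r.\tag{6}$$
Also, $\mathrm{conf}(X)-\mathbf 1\{\hat Y=Y\}\ge\mathbf 1\{v\le-1\}-2\sigma'(v)$. Combine this with (4), (5) and (6). ∎

**Theorem 4.2.** Put $\tau=w(X)/(2B)$. By convexity, replacing $v$ by $(1-\tau)v$ changes the loss by at most $\tau v\,\sigma(-(1-\tau)v)$. This quantity is at most

- $-w(X)/(4B)$ if $v\le-1$;
- $0$ if $-1<v\le0$;
- $2e\,w(X)\sigma'(v)$ if $v>0$, because $\tau v\le w(X)\le1$.

By (5) and (6), $\mathcal E(p_{\rm T})\le\hat{\mathcal E}-Q_{\rm obs}/(4B)+C\lambda r$. For the stated $\lambda$, Theorem 3.1 gives $Q_{\rm obs}\ge8B(\hat{\mathcal E}-C_1\lambda r)$. ∎

### A.4 Upper Bounds in Theorem 5.1

Take $\eta=0.01$. If $r>1$, the bound $\hat{\mathcal E}\le4B$ suffices, so assume $r\le1$. Theorem 4.1 handles All.

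**Temp.** Lemmas A.1 and A.2 give
$$\hat{\mathcal E}\le C\sqrt{rP(g_*^\top\delta_{\hat\theta})^2}+CBr\le CB\sqrt r.\tag{7}$$

**Post.** Fix $\tau\in(0,1]$ and put $M=\mathbb P(\hat p(Y|X)\le\tau)$. Write $\delta=\delta_{\hat\theta}$. Whenever $\hat p(y|x)>\tau$, we have $(g_{\hat\theta}^\top\delta)^2\le\delta^\top F_{\hat\theta}\delta/\tau$. Since $g_*=g_{\hat\theta}+\mu_{\hat\theta}-\mu_*$, Lemma A.3 yields
$$P(g_*^\top\delta)^2\le CB^2(\hat{\mathcal E}/\tau+M).$$
Substituting in the first inequality of (7) gives $\hat{\mathcal E}\le CB^2r/\tau+\tau M/2$.

The map $G(p)_y\propto p_y(1+\tau\mathbf 1\{p_y\le\tau\})$ changes the risk by at most $-\tau M/2+K\tau^2$. With $\tau=(r/K)^{1/3}$, the excess risk is at most $CB^2K^{1/3}r^{2/3}$. The identity map and (7) give the other term of the minimum.

**Joint.** Let $B'=2B+\log K$, so that $0\le\ell_\theta\le B'$. For $0<\tau\le1/(20B'^2)$, define
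$$\chi(u)=\big(u-\log(1/\tau)\big)_+^2,\qquad\beta_\theta(x,y)=\chi(\ell_\theta(x,y))-\sum_{y'}p_\theta(y'|x)\,\chi(\ell_\theta(x,y')).$$
Put $L(\theta)=P_n\ell_\theta$ and $b(\theta)=P_n\beta_\theta$. Choose $\tilde\theta$ to minimize $L-\tau|b|$ over $\Theta$. Set $\nu=-2\tau\operatorname{sign}b(\tilde\theta)$, and output $G(p_{\tilde\theta})$, where
$$G(p)_y\propto p_y\exp\big(-\nu\chi(-\log p_y)\big).$$
We have $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $e^{-u}\chi(u)^2\le5\tau$ for all $u$. So the loss of the output is at most
$$\ell_{\tilde\theta}+\nu\beta_{\tilde\theta}+4\tau^2\min\{5K\tau,B'^4\}.\tag{8}$$

We use a midpoint comparison in the spirit of [15]. Let $\bar\theta=(\tilde\theta+\theta^*)/2$ and $\mathsf Df=f(\tilde\theta)+f(\theta^*)-2f(\bar\theta)$. Put
$$U=L(\tilde\theta)-2\tau|b(\tilde\theta)|-L(\theta^*)=P_n(\ell_{\tilde\theta}+\nu\beta_{\tilde\theta}-\ell_*).$$
Comparing the minimizer $\tilde\theta$ with $\theta^*$ and with $\bar\theta$ gives, respectively,
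$$U\le-\tau|b(\tilde\theta)|-\tau|b(\theta^*)|,\qquad U\le-\mathsf DL-2\tau|b(\bar\theta)|.$$
Adding these, we obtain
$$2U\le-\mathsf D(L+\tau b).\tag{9}$$

Fix $(x,y)$. Parametrize the segment from $\theta^*$ to $\tilde\theta$ by $s\in[0,1]$, and use dots for derivatives in $s$. Every label has the same second derivative $\ddot\ell_y=v:=\sum_{y'}p_{y'}\dot\ell_{y'}^2$. The function $\chi$ has a Lipschitz derivative, and almost everywhere
$$\frac{d^2}{ds^2}\chi(\ell_y)\ge2\cdot\mathbf 1\{p_y<\tau\}\,\dot\ell_y^2.$$
For $\psi(u)=e^{-u}\chi(u)$, we have $|\psi'|+|\psi''|\le10B'^2e^{-u}$ on $[0,B']$. Thus $\sum_{y'}\psi(\ell_{y'})$ has second derivative at most $10B'^2v$. Since $v\ge p_y\dot\ell_y^2$, the function $f=\ell_y+\tau\beta$ satisfies
$$\ddot f\ge v/2+2\tau\mathbf 1\{p_y<\tau\}\,\dot\ell_y^2\ge\tfrac\tau2\dot\ell_y^2.$$

It follows that $\mathsf Df\ge\tau I/2$, where $I=\int_0^1\dot\ell_y^2\min\{s,1-s\}\,ds$. Use $|\dot\ell_y|\le4B$ within $1/n$ of the endpoints and Cauchy–Schwarz elsewhere. This gives
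$$|\ell_{\tilde\theta}-\ell_*|\le8B/n+\sqrt{2I\log n}.$$
With $V=P_n(\ell_{\tilde\theta}-\ell_*)^2$, inequality (9) now implies $U\le-\tau V/(16\Lambda)+1/n^2$.

Apply Lemma A.1 to $\ell_\theta-\ell_*$ with constant $4B$, and to $\beta_\theta$ with constant $10B'^2$. The negative term in $V$ absorbs the deviation $C\sqrt{rV}$ at a cost of $C\Lambda r/\tau$. By (8), the excess risk is at most
$$C\big(\Lambda r/\tau+\tau B'^2\sqrt r+\tau^2\min\{K\tau,B'^4\}\big).$$
Take $\tau=\max\{(r/K)^{1/4},r^{1/3}\}/(20B'^2)$. The bound is then at most $CB'^2\Lambda\min\{K^{1/4}r^{3/4},r^{2/3}\}$. ∎

### A.5 A Testing Lemma and the Lower Bounds for All and Temp

All our constructions have $\|\phi\|\le B$ and $\|\theta\|\le\sqrt d$. Dividing the features by $B$ and multiplying the parameters by $B$ gives the normalization of §2. Unused feature coordinates are zero. In §A.5 and §A.6, $\Theta=[-1,1]^d$.

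The next lemma is a form of Assouad's argument. Consider distributions $P_z$ indexed by $z\in\{\pm1\}^D$. Each example selects a block $j\le D$ uniformly. With probability $\kappa$, it contains a random sign $\xi$ with mean $\gamma z_j$. Nothing else depends on $z$.

**Lemma A.5.** *Let $\gamma=\frac1{10}\sqrt{D/(n\kappa)}\le1/2$ and $\Delta>0$. Suppose that a vector $t\in[-4,4]^D$ can be computed from the sample and the learner's randomness so that, under every $P_z$,*
$$\mathcal E\ge\Delta\Big(\frac78-\frac1D\sum_jz_jt_j\Big).$$
*Then, for some $z$, we have $\mathcal E\ge\Delta/8$ with probability at least $1/20$.*

*Proof.* Flipping $z_j$ changes the law of the sample by at most $3n\kappa\gamma^2/D$ in KL divergence. By Pinsker's inequality, the change in total variation is at most $1/8$. For uniform $z$, it follows that $\mathbb E z_jt_j\le1/2$. The variable $Z=1-D^{-1}\sum_jz_jt_j$ is at most $5$ and has mean at least $1/2$. Hence $\mathbb P(Z\ge1/4)\ge1/20$. ∎

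**All.** Use logistic regression with $D=d$, $\kappa=1$, $X=e_j$ and $Y=\xi$. This model is well specified. Let $t_j\in\{\pm1\}$ be the sign of the predicted mean at $e_j$. Pinsker's inequality gives
$$\mathcal E\ge\frac{\gamma^2}4\Big(1-\frac1D\sum_jz_jt_j\Big).$$
So $R_{\rm All}\ge c\rho$, and this bound applies to every class.

**Temp.** We adapt [2]. By the bound for All, we may assume that $n/d$ exceeds a large constant. Take $D=\lfloor d/2\rfloor$ blocks of two coordinates, $m=\log(n/D)$ and $\kappa=1/(10m)$. Let $X=YU$, with $Y$ a fair sign independent of $U$. Within the selected block, $U$ is drawn as follows:

- With probability $1/2$, $U=(\pm1,0)$, where the plus sign has probability $\sigma(1)+1/5$.
- With probability $\kappa$, $U=(-m,\xi)$.
- Otherwise, $U=(2m,\pm m)$ with a fair sign.

Put $A(u)=\frac12[\log(1+e^u)-\sigma(1)u]$, which is strictly convex and minimized at $1$. The logistic loss at margin $v$ is at least $(-v)_+$. So the block risk at $(\theta_1,\theta_2)$ is at least
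$$A(\theta_1)-\kappa\gamma z_j\theta_2+\tfrac15(|\theta_2|-2|\theta_1|)_+.$$
Since $A(\theta_1)\ge A(1)+c(|\theta_1|-2)_+$, this is at least
$$A(1)-\kappa\gamma z_j\theta_2+c(|\theta_2|-4)_+\ge A(1)-\kappa\gamma z_jt_j,$$
where $t_j$ is $\theta_2$ clipped to $[-4,4]$.

The comparator $(1,z_j)$ has block risk at most $A(1)-\kappa\gamma+2e^{-m}$, and $2e^{-m}\le\kappa\gamma/8$. Lemma A.5 with $\Delta=\kappa\gamma$ gives $R_{\rm Temp}\ge c\sqrt{\rho/\log n}$. ∎

### A.6 Proof of Theorem 5.2

Set
$$\varepsilon=\max\{(\rho/K)^{1/4},\ \rho^{1/3},\ e^{-B/6}\}.$$
We must prove the lower bound $c\rho/\varepsilon$. We choose a small constant $c_0$ below, and then a small constant $\varepsilon_0$. If $\varepsilon>\varepsilon_0$, the bound for All suffices. Otherwise, put
$$D=\lfloor d/2\rfloor,\qquad m=\log(1/\varepsilon),\qquad J=\min\{K-1,\lfloor1/\varepsilon\rfloor\},$$
$$\kappa=\frac{c_0D}{n\varepsilon^2},\qquad\omega=3\kappa(m+6).$$
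Then $J\varepsilon\le1$ and $J\varepsilon^4\ge D/n$. Consequently $\kappa\le c_0\varepsilon$ and $\kappa+\omega\le1/2$.

**Construction.** The labels are $0,\dots,J$. An input is the table of its features, with $\phi(x,0)=0$. Each block has two coordinates. Within the selected block, an example has one of three types.

- *Typical*, with probability $1-\kappa-\omega$. For $i\ge1$, $\phi(x,i)=(-S_i,0)$, with the $S_i$ independent and uniform on $[m,m+9]$. The label follows the model with parameter $(1,0)$.
- *Rare*, with probability $\kappa$. The label $Y$ is uniform on $\{1,\dots,J\}$, and $\phi(x,Y)=(-S,\xi)$ with $S$ uniform on $[m+4,m+5]$. The other features are drawn as for typical examples.
- *Guard*, with probability $\omega$. The label $Y$ is uniform on $\{0,1\}$, and $\phi(x,1)=4m(2Y-1)(1,V)$ with $V$ uniform on $[-\frac12,\frac12]$. For $i\ge2$, $\phi(x,i)=(-4m,0)$.

All logits are bounded by $6m\le B$ on $\Theta$. Let $H_0$ be the conditional entropy of the label given a typical input. Define
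$$R_0=(1-\kappa-\omega)H_0+\kappa\,\mathbb E_{\rm rare}\Big[S+\log\Big(1+\sum_{i\ge1,\,i\ne Y}e^{-S_i}\Big)\Big].$$
Then $R_0\le(1-\kappa-\omega)H_0+\kappa(m+6)$.

For $|t|\le4$, let $R(t)$ be the contribution of typical and rare examples to the block risk at parameter $(1,t)$. Since $e^{-S+t\xi}\le\varepsilon$,
$$R_0-\kappa\gamma z_jt\le R(t)\le R_0-\kappa\gamma z_jt+\kappa\varepsilon.\tag{10}$$
At $(1,z_j)$, each guard has loss at most $2\varepsilon^2$. So this comparator has block risk at most
$$R_0-\kappa\gamma+2\kappa\varepsilon.\tag{11}$$

Now let the learner's parameter in block $j$ be $(\theta_1,\theta_2)$, and let $G$ be arbitrary.

**Case 1: $\theta_1=0$ or $|\theta_2|>4|\theta_1|$.** On guards, only the logit of label $1$ varies. Its two class-conditional laws are identical if $\theta_1=0$. Otherwise, they are uniform on intervals of equal length that overlap in a fraction $1-2|\theta_1/\theta_2|\ge1/2$.

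So the mean loss on guards is at least $\frac12\log2$. The mean loss on typical examples is at least $H_0$. By the choice of $\omega$, the block risk is at least $R_0$. Set $t_j=0$.

**Case 2: otherwise.** Set $t_j=\theta_2/\theta_1\in[-4,4]$. The output is a function of the logit vector $T$ of the model $(1,t_j)$. Let $p_y(T)$ be that model's probabilities.

On examples that are not guards, $T\in[-m-9,-m]^J$. Relative to the uniform law on this cube, these examples give $(T,Y=y)$ the density
$$f_y=(1-\kappa-\omega)p_y+\kappa u_y,\qquad u_0=0,\qquad0\le u_y\le9/J.$$
Put $f=\sum_yf_y\ge1/2$ and $u=\sum_yu_y$. For $y\ge1$ we have $p_y\ge\varepsilon/(2e^9)$.

The best function of $T$ on these examples predicts $f_y/f$. Since KL divergence is at most $\chi^2$ divergence, it improves on $p$ by at most
$$\int\sum_y\frac{(f_y-fp_y)^2}{fp_y}\le2\kappa^2\int\Big(\sum_y\frac{u_y^2}{p_y}-u^2\Big)\le\frac{C\kappa^2}{J\varepsilon}.$$
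Guards have nonnegative loss. By (10), the block risk is therefore at least $R_0-\kappa\gamma z_jt_j-C\kappa^2/(J\varepsilon)$.

**Conclusion.** In both cases, (11) shows that the block risk exceeds the comparator's by at least
$$\kappa\gamma(1-z_jt_j)-2\kappa\varepsilon-\frac{C\kappa^2}{J\varepsilon}.$$
With $\gamma$ as in Lemma A.5,
$$\kappa\gamma=\frac{\sqrt{c_0}}{10}\frac D{n\varepsilon},\qquad\kappa\varepsilon=c_0\frac D{n\varepsilon},\qquad\frac{\kappa^2}{J\varepsilon}\le c_0^2\frac D{n\varepsilon}.$$
For small $c_0$, the two error terms total at most $\kappa\gamma/8$. For small $\varepsilon_0$, we have $\gamma=\varepsilon/(10\sqrt{c_0})\le1/2$. Lemma A.5 applies with $\Delta=\kappa\gamma$. The vector $t$ does not depend on $G$, which proves the oracle claim as well. ∎

### A.7 Proof of Theorem 5.3

**A small-ball bound.** Let $W_N$ be a sum of $N\ge1$ independent uniform unit vectors in $\mathbb R^q$. We claim that
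$$\mathbb P(\|W_N\|^2\le N/4)\le e^{-q/16}.\tag{12}$$
A uniform unit vector $V$ satisfies $\mathbb Ee^{u^\top V}\le e^{\|u\|^2/(2q)}$, by comparison of its even moments with Gaussian ones. Therefore
$$\mathbb Ee^{-s\|W_i\|^2}\le e^{-s}\,\mathbb Ee^{-(s-2s^2/q)\|W_{i-1}\|^2}.$$
Iterate from $s_0=q/(4N)$. The coefficient stays in $[s_0/2,s_0]$ for $N$ steps, so $\mathbb Ee^{-s_0\|W_N\|^2}\le e^{-q/8}$. Markov's inequality gives (12).

**Construction.** Let $q=\lceil16\log(10d)\rceil$ and $D=\lfloor(d-1)/q\rfloor$. If this gives $D=0$, then $d$ is bounded by an absolute constant, and we take $q=D=1$ instead. In both cases,
$$D\ge cd/\log d,\qquad q\le C\log d,\qquad De^{-q/16}\le0.94.$$
Put
$$\varepsilon=5\max\Big\{\Big(\frac D{nK}\Big)^{1/3},\Big(\frac Dn\Big)^{1/2}\Big\},\qquad\kappa=\frac D{10n\varepsilon^2},$$
and define $m$ and $J$ from $\varepsilon$ as in §A.6. The assumption on $n$ ensures that $\varepsilon\le c/\sqrt{\log d}$, with $c$ as small as we wish. Also, $J\varepsilon^3\ge25D/(2n)$, so $\kappa\le J\varepsilon/125$.

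Let $\Theta$ consist of the vectors $(1,t_1,\dots,t_D)$ with $t_j\in\mathbb R^q$ and $\|t_j\|\le1$, padded with zeros. The labels are $0,\dots,J$, and $\phi(x,0)=0$.

An example is rare with probability $\kappa$. It then selects a uniform block $j$ and a uniform label $Y\in\{1,\dots,J\}$. The feature $\phi(x,Y)$ has first coordinate uniform on $[-m-2,-m-1]$, and has a uniform unit vector $V$ in block $j$. Every other label $i\ge1$ has first coordinate uniform on $[-m-3,-m]$. These draws are independent, and all remaining coordinates vanish.

Call $\theta$ *extreme* if $\|t_j\|=1$ for every $j$. By rotation invariance, all extreme $\theta$ give rare examples the same joint law of logits $T$ and label. Write its density, relative to the uniform law on $[-m-3,-m]^J$, as $u_y(T)$. Let $p(T)$ be the softmax of $(0,T)$. Then $u_0=0$, and for $y\ge1$,
$$\kappa u_y\le\frac{3\kappa}J\le\frac{3\varepsilon}{125}\le\frac\varepsilon{2e^3}\le p_y(T).$$

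We may therefore give the remaining examples the density $p_y(T)-\kappa u_y(T)$, which has total mass $1-\kappa$. Their features are $\phi(x,i)=(T_i,0,\dots,0)$ for $i\ge1$. All logits are bounded by $m+3\le B$.

**Extreme models are calibrated but suboptimal.** For extreme $\theta$, the total density of $(T,Y=y)$ is exactly $p_y(T)$. This is perfect calibration.

Compare such a $\theta$ with $(1,0,\dots,0)$. Their losses differ only on rare examples. There the loss, as a function of $t_j^\top V\in[-1,1]$, has second derivative $p_Y(1-p_Y)\ge c\varepsilon$. The variable $t_j^\top V$ has mean zero and variance $1/q$, and is independent of the first coordinates. Hence
$$\mathcal E(p_\theta)\ge\frac{c\kappa\varepsilon}q\ge\frac c{\log^2d}\min\{K^{1/3}\rho^{2/3},\rho^{1/2}\}.$$

**The fitted model is extreme.** The empirical loss separates across blocks. Suppose that block $j$ has $N_j$ rare examples. The gradient of their total loss in $t_j$ is $-\sum_i(1-p_i)V_i$, where $p_i\le\varepsilon$ is the probability assigned to the observed label. If $\|\sum_iV_i\|>N_j\varepsilon$, this gradient vanishes nowhere in the ball. Every minimizer then has $\|t_j\|=1$.

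Each $N_j$ is binomial with mean $1/(10\varepsilon^2)\ge C\log d$. By Chernoff's bound, with probability at least $0.99$, all $N_j$ lie in $[1,1/(5\varepsilon^2)]$. On that event $N_j\varepsilon<\sqrt{N_j}/2$. Apply (12) conditionally on the counts, with a union bound over blocks. The fitted model is extreme with probability at least $0.99\times0.06>1/20$. ∎

**Completing Theorem 5.1.** No recalibration map lowers the log loss of a perfectly calibrated predictor. Theorem 5.3 therefore gives the lower bound for Post when $n\ge Cd\log^2d$. For smaller $n$, the bound for All gives $R_{\rm Post}\ge c\rho\ge c\sqrt\rho/\log d$. Theorem 5.2 gives the lower bound for Joint, because $e^{B/6}\rho\ge1$ when $B\ge6\log n$. The remaining bounds were proved in §A.4 and §A.5. ∎

## B Limitations

**Models and Constants:** The features must be fixed independently of the sample, so the results do not cover end-to-end representation learning. The constants and the powers of $B$ are not optimized, and the prescribed $\lambda$ is probably conservative.

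**Worst-Case Rates:** The separations use misspecified distributions. For $K=2$, the hard tasks are logistic regressions. For $K>2$, they use general label-dependent features, and we do not determine the dependence on $K$ for heads with a separate weight vector for each class. Theorem 5.3 uses a parameter set with one frozen coordinate, whereas Theorem 5.2 uses a cube.

**Choice of Score:** We prove that confidence is insufficient and that Fisher atypicality is sufficient. Other side information, such as an ensemble, can also suffice. Whether the unweighted Gaussian and nearest-neighbor scores used in [1] attain the optimal rate remains open.
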